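# NONCOMPUTABLE REGULARIZED VALUES FOR RATIONAL INF-SUP PROBLEMS IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Introduction.** A function $L:X\times Y\to\mathbf R$ on a product of nonvoid sets has the primal value $\alpha:=\inf_x\sup_yL(x,y)$ and the dual value $\beta:=\sup_y\inf_xL(x,y)$. Gwinner and Oettli [11] give three schemes for replacing these by regularized values between which there is no gap. Their third scheme requires no hypothesis at all. With
$$C:=\{v\in\mathbf R^X\mid v\le L(\cdot,y)\text{ for some }y\},\qquad D:=\{u\in\mathbf R^Y\mid u\ge L(x,\cdot)\text{ for some }x\},$$
and closure taken in the product topology, the values
$$\alpha^*:=\inf_{u\in\operatorname{conv}D}\ \sup_{y\in Y}u(y),\qquad \beta^*:=\sup_{v\in\operatorname{cl}\operatorname{conv}C}\ \inf_{x\in X}v(x)$$
always coincide [11, Theorem 3]. Admitting only $n$ points in the convex hull gives
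$$\alpha_n:=\inf\Big\{\sup_{y\in Y}\sum_{j=1}^n\rho_jL(x_j,y)\ \Big|\ x_j\in X,\ \rho_j\ge0,\ \sum_j\rho_j=1\Big\},$$
which decreases from $\alpha_1=\alpha$ to $\alpha^*$.

For simple $L$ one would like an effective form of this duality, such as a rate for $\alpha_n\to\alpha^*$ or a procedure producing lower bounds that converge to $\beta^*$. Indeed, if all data are semialgebraic over $\mathbf Q$, then Tarski's algorithm [15] determines $\alpha$, $\beta$, each $\alpha_n$, and the regularized values of the first two schemes of [11]. We show that the third scheme has no such form, even if $x$ and $y$ are scalars, $Y$ is compact, and $L$ is a rational function without poles on $X\times Y$.

A real number is *upper (lower) semicomputable* if it is the limit of a computable nonincreasing (nondecreasing) sequence of rationals. A *program for* the number is a program for such a sequence. The number is computable if and only if it has both properties. We proceed in three steps:

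1. We realize every sufficiently large lower semicomputable number $\Gamma$ as the sum of the normalized bounded solution of a linear recurrence.

2. We turn the recurrence into a function $L\in\mathbf Q(x,y)$, without poles on $X\times Y=\mathbf R\times[0,1]$, for which $\alpha^*=2e^{-2\pi}/\Gamma$. Here the single variable $x$ must both select a constraint and supply an unbounded multiplier for it. We achieve this by imposing periodicity through an exact penalty, so that each constraint recurs at $x+1,x+2,\dots$ with growing weight.

3. We conclude that the finite regularized values of such functions are **exactly the upper semicomputable numbers**, and that bounded degree suffices. For one fixed such $L$, the error $\alpha_n-\alpha^*$ eventually exceeds every computable sequence that decreases to zero. This $L$ is unbounded, as it must be.

Rational games on the compact square need not have finitely supported optimal strategies [10], and their values can be transcendental; see [3, Section 4.3]. These values are nevertheless computable by discretization. Undecidable polynomial games with integer moves are given in [13]. Recent work on computability in optimization over measures includes [9] and [4]; in [4], closing a duality gap does prove a value computable. Our construction borrows the prime power coding of counter machines from Minsky [14] and Conway [5]. The passage from an arithmetic iteration to a functional equation for its generating series is an idea used by Berg and Meinardus [2] for the Collatz problem.

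**Realization (1).** Let $\mathbf N=\{1,2,\dots\}$. A *divisibility class* is a subset of $\mathbf N$ obtained from the sets $d\mathbf N$ by finitely many intersections and complements. A *rule* is a quadruple $(E,\lambda,c,\nu)$, where $E$ is a divisibility class, $\lambda$ and $c$ are positive rationals, $\lambda E\subset\mathbf N$, and $\nu\in\{0,1\}$. A *system* consists of a divisibility class $E_0$ and finitely many rules with $\lambda E\cap E_0=\emptyset$. It imposes on a complex sequence $(u_k)_{k\in\mathbf N}$ the equations
$$u_k=\sum_{\text{rules with }k/\lambda\in E}c\,(2\pi k/\lambda)^\nu\,u_{k/\lambda}\qquad(k\notin E_0).\tag{1.1}$$
For a real number $\Gamma$ we consider the hypothesis

(H): The bounded solutions of (1.1) are exactly the multiples of one sequence $\sigma$ with $\sigma_k\ge0$, $\sigma_1=1$ and $\sum_k\sigma_k=\Gamma$. Moreover $\sigma_k=0$ for all multiples $k$ of $3$ and for all odd $k>1$.

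THEOREM 1. *There is a constant $\Gamma_0$ such that for every lower semicomputable $\Gamma>\Gamma_0$ some system satisfies (H). These systems differ only in the number $\lambda$ of one rule, which can be computed from a program for $\Gamma$.*

*Proof.* (i) We describe the rules in terms of $d$ counters. Let $p_1=5,p_2=7,\dots,p_d$ be consecutive primes. Every $k\in\mathbf N$ has a unique representation
$$k=m\,2^s p_1^{r_1}\cdots p_d^{r_d},\qquad m\in E_0:=\{m\mid m\text{ is coprime to }2p_1\cdots p_d\}.$$
We call $(s;r_1,\dots,r_d)$ a *configuration* with state $s$ and counters $r_j$. The zero configuration is the *origin*.

A *transition* applies in one given state $s$, possibly under conditions $r_j=0$ or $r_j>0$. It changes the state to some $s'\ge1$ and adds fixed integers $\Delta_j\ge-1$ to the counters, where $\Delta_j=-1$ is allowed only under the condition $r_j>0$. The indices $k$ to which it applies form a divisibility class $E$. It multiplies them by $\lambda=2^{s'-s}\prod p_j^{\Delta_j}$ and leaves $m$ unchanged. Hence a transition, together with a *weight* $c(2\pi k)^\nu$, is a rule. We use two branches of transitions, whose states are disjoint apart from state $0$.

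(ii) The first branch is entered by a transition of weight $1$ from the origin to state $1$, with counters unchanged. Displaying only $r_1,r_2$, its other transitions are
$$\begin{array}{lll}
(1;r_1,r_2)\to(1;r_1-1,r_2+1)&\text{if }r_1>0,&\text{weight }1/5,\\
(1;0,r_2)\to(2;0,r_2),&&\text{weight }1,\\
(2;r_1,r_2)\to(2;r_1+1,r_2-1)&\text{if }r_2>0,&\text{weight }1,\\
(2;r_1,0)\to(1;r_1+1,0),&&\text{weight }2\pi k/32.
\end{array}$$
For fixed $m$, the *amplitude* of a configuration reached from the origin is the product of the weights along the way. At $(2;n,0)$ we have $k=4m5^n$, so the last weight equals $5^n\pi m/4$. Hence
$$\text{the amplitude of }(1;n,0)\text{ is }(\pi m/4)^n.\tag{1.2}$$
For $m=1$, each of the $2n+2$ configurations visited with $r_1+r_2=n$ has amplitude at most $(\pi/4)^n$. The amplitudes of this branch therefore have a finite, computable sum $\Gamma_1$. We put $\Gamma_0:=3+\Gamma_1$.

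(iii) Deterministic machines with finitely many counters, using increments, decrements and zero tests, compute all partial recursive functions [14]. So there is one such machine with states $s_*,o_0,o_1$ and the following property. Let $z$ be the number of a program for an infinite sequence of bits $b_0,b_1,\dots$. Started in $s_*$ with $z$ in one counter and $0$ in the others, the machine reaches $o_{b_0}$ and stops. Put back into $s_*$ with unchanged counters, it reaches $o_{b_1}$, and so on.

The second branch is entered by a transition of weight $1/4$ from the origin to this initial configuration. Only this transition depends on $z$. We add a *depth* counter, a *clock* counter, and states $o_b',o_b''$ for $b=0,1$. The remaining transitions, each of which also increases the clock by $1$, are:

- the steps of the machine, each increasing the depth by $1$, with weight $1/2$;
- $o_b\to o_b'$ with weight $2$, and $o_b'\to o_b''$ with weight $1/2$;
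- $o_b''\to o_b''$ if the depth is positive, decreasing it by $1$, with weight $2$;
- $o_b''\to s_*$ if the depth is zero, with weight $2^{-b}$.

Suppose a round starts in $s_*$ with depth $0$ and amplitude $w$, and the machine needs $J$ steps to reach $o_b$. The amplitudes in this round add up to
$$(2-2^{-J})w+2^{1-J}w+(2-2^{-J})w=4w,$$
whatever $J$ is. The next round starts with amplitude $2^{-b}w$.

From a program for $\Gamma$ we obtain rationals $0=g_{-1}\le g_0\le g_1\le\dots$ with limit $\Gamma-\Gamma_0$. Put
$$\ell_n:=1+\lfloor2^ng_n\rfloor-2\lfloor2^{n-1}g_{n-1}\rfloor\ge1\qquad(n\ge0).$$
Let the bit sequence consist of successive blocks, block $n$ having $\ell_n-1$ zeros followed by a one. The rounds of block $n$ start with amplitude $2^{-n}/4$. By telescoping, the amplitudes of the second branch have the sum
$$\sum_{n\ge0}\ell_n2^{-n}=2+\Gamma-\Gamma_0.$$

(iv) No configuration, reachable or not, has an infinite chain of predecessors. Indeed, no transition enters state $0$. Within the second branch the clock increases. Within the first branch the triple $(r_1+r_2,\,s,\,r_{3-s})$ increases lexicographically. In particular neither branch repeats a configuration.

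By induction along the predecessor relation, (1.1) is therefore equivalent to the following statement: $u_k$ equals $u_m$ times the amplitude if the configuration of $k$ is reachable from the origin, and $u_k=0$ otherwise. If $u$ is bounded, then (1.2) forces $u_m=0$ for every $m\in E_0$ with $m>1$. So the bounded solutions are the multiples of the sequence $\sigma$ of amplitudes for $m=1$, whose sum is
$$1+\Gamma_1+2+\Gamma-\Gamma_0=\Gamma.$$
Apart from $k=1$, the support of $\sigma$ consists of even numbers not divisible by $3$. ■

**Realization (2).** Let a system satisfying (H) be given, and put $\gamma:=2e^{-2\pi}/\Gamma<1$. We write $\zeta=t+ih$ and work with real harmonic functions on the half-plane $h>0$; the standard facts used below can be found in [1]. Define
$$F(U):=U(\tfrac12+i)-U(i),\qquad N(U):=\tfrac13\big[U(-\tfrac13+i)+U(i)+U(\tfrac13+i)\big],$$
$$(\Pi_dU)(\zeta):=\frac1{2d}\sum_{j=0}^{d-1}\big[U(\zeta+j/d)+U(\zeta-j/d)\big].$$
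The indicator of a divisibility class $E$ is a finite sum $\sum_d n_d\mathbf 1_{d\mathbf N}$ with integers $n_d$. We put $\Pi_E:=\sum_dn_d\Pi_d$. For $k\in\mathbf N$, this operator preserves $e^{2\pi ik\zeta}$ if $k\in E$ and annihilates it otherwise. Finally let
$$TU:=\partial_t^2\Big[U-\Pi_{E_0}U-\sum_{\text{rules}}c\,(-\lambda^{-1}\partial_h)^\nu\big\{(\Pi_EU)(\lambda\zeta)\big\}\Big].$$
All coefficients of $T$ are rational, and $T$ preserves evenness in $t$.

Let $V\ge0$ be harmonic with period $1$ in $t$. Its mean over a period has the form $u_0+u_0'h$ with $u_0,u_0'\ge0$. Its $k$-th Fourier coefficient is a combination of $e^{\pm2\pi kh}$, bounded in modulus by this mean. Letting $h\to\infty$ and $h\to0$ we find
$$V(\zeta)=u_0+u_0'h+\operatorname{Re}\sum_{k\ge1}u_ke^{2\pi ik\zeta},\qquad|u_k|\le2u_0.$$
Termwise differentiation gives
$$TV(\zeta)=-\operatorname{Re}\sum_{k\notin E_0}(2\pi k)^2R_k\,e^{2\pi ik\zeta},\tag{2.1}$$
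where $R_k$ is the left side of (1.1) minus the right side. We claim that for such $V$
$$TV\ge0\text{ on some horizontal line}\quad\Longrightarrow\quad TV\equiv0\ \text{ and }\ F(V)\le\gamma N(V).\tag{2.2}$$
Indeed, $TV$ is periodic with mean zero on that line, so it vanishes there and all $R_k$ are zero. By (H), $u_k=u_1\sigma_k$. Letting $h\to0$ in $V(ih)\ge0$ gives $u_0+\Gamma\operatorname{Re}u_1\ge0$. The conditions on the support of $\sigma$ give
$$F(V)=-2e^{-2\pi}\operatorname{Re}u_1,\qquad N(V)=u_0+u_0',\tag{2.3}$$
and (2.2) follows.

Fix an integer $H\ge2$ with $\lambda(H-1)\ge1$ for all rules. For harmonic $W$, the function $TW$ is a finite linear combination of second and third derivatives of functions $\zeta\mapsto W(\lambda\zeta+\theta)$ with $\lambda>0$ and real $\theta$. Let $Z(x)$ be the union of the images of the disc $|\zeta-x-iH|<1$ under these maps $\zeta\mapsto\lambda\zeta+\theta$. The interior estimates for derivatives of harmonic functions yield an integer $\kappa$, computable from the system, such that
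$$|TW(x+iH)|\le\kappa\sup_{Z(x)}|W|\qquad(x\in\mathbf R).\tag{2.4}$$
The sets $Z(x)$ lie in a fixed strip $1<h<h_1$. On $Z(x)$ we have $|t|=O(1+|x|)$, and $t\to+\infty$ uniformly as $x\to+\infty$.

For $y\in[0,1]$ put $S:=y(t^2+h^2)+1-y$ and
$$P_y(\zeta):=\frac{hS}{S^2-4t^2y(1-y)},\qquad K_y:=\frac{P_y}{N(P_y)}.$$
For $y=0$ the denominator of $P_y$ is $1$, and $P_0=h$. For $y=1/(1+\eta^2)$ the denominator is $y^2|\zeta-\eta|^2|\zeta+\eta|^2>0$, and
$$P_y(\zeta)=\frac{1+\eta^2}2\Big[\frac h{|\zeta-\eta|^2}+\frac h{|\zeta+\eta|^2}\Big].\tag{2.5}$$
Thus $K_y$ is positive, harmonic and even in $t$, with $N(K_y)=1$. The continuous function $y\mapsto N(P_y)$ has a positive minimum, and $1+\eta^2\le2(1+t^2)(1+(t\pm\eta)^2)$. Hence, uniformly in $y$,
$$K_y(\zeta)=O(1+t^2)\qquad(1\le h\le h_1).\tag{2.6}$$

With $M:=5\kappa+15$ we now define, on $X\times Y:=\mathbf R\times[0,1]$,
$$\begin{aligned}L(x,y):={}&F(K_y)+(1+x^2)\,TK_y(x+iH)\\&+M(1+x^2)^3\big[K_y(x+\tfrac12+i)-K_y(x-\tfrac12+i)\big].\end{aligned}\tag{2.7}$$
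This is a quotient of polynomials with rational coefficients whose denominator has no zero on $X\times Y$.

THEOREM 2. *Under (H), the function (2.7) has the regularized value $\alpha^*=2e^{-2\pi}/\Gamma$.*

*Proof.* (i) The Borel probability measures $q$ on $Y$ form a weak\* compact convex set. For finitely supported probability measures $\mu$ on $X$, the integral $\iint L\,d\mu\,dq$ is affine in each measure and continuous in $q$. Fan's minimax theorem [8, Theorem 2] therefore gives
$$\alpha^*=\max_q\ \inf_{x\in\mathbf R}\int L(x,y)\,dq(y).$$
To each $q$ we associate the positive harmonic function $U:=\int K_y\,dq(y)$, which is even in $t$ and has $N(U)=1$. With
$$A(x):=U(x+\tfrac12+i)-U(x-\tfrac12+i),\qquad B(x):=TU(x+iH),$$
we have
$$\int L(x,y)\,dq(y)=F(U)+(1+x^2)B(x)+M(1+x^2)^3A(x).\tag{2.8}$$

(ii) To prove $\alpha^*\ge\gamma$, consider
$$U(\zeta):=1-\Gamma^{-1}\operatorname{Re}\sum_k\sigma_ke^{2\pi ik\zeta}.$$
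This is the Poisson integral of the bounded, even, nonnegative function $1-\Gamma^{-1}\sum_k\sigma_k\cos2\pi k\eta$. By (2.5), $U=\int K_y\,dq(y)$ for a finite measure $q\ge0$. Its total mass is $N(U)$, which equals $1$ by (2.3). We have $A\equiv0$ by periodicity, $B\equiv0$ by (2.1), and $F(U)=\gamma$ by (2.3). So (2.8) equals $\gamma$ for all $x$.

(iii) For the reverse inequality, let $q$ be any probability measure for which the infimum $v$ of (2.8) is finite, and put $\varepsilon:=F(U)-v$. Since $A$ is odd and $B$ is even, evaluation at $x$ and $-x$ gives
$$M(1+x^2)^3|A(x)|\le\varepsilon+(1+x^2)B(x)\qquad(x\in\mathbf R).\tag{2.9}$$
By (2.4) and (2.6), $B(x)=O(1+x^2)$. Hence $A(x)=O(1/(1+x^2))$, and
$$\delta:=\sup_{t\in\mathbf R}\sum_{n\in\mathbf Z}|A(t+n)|<\infty.$$
Let $\varphi(t):=U(t+i)$. Since $\varphi(t+1)-\varphi(t)=A(t+\frac12)$, the limit $\varphi_\infty(t):=\lim_{n\to+\infty}\varphi(t+n)$ exists and is continuous with period $1$. Moreover $|\varphi-\varphi_\infty|\le\delta$, and $\varphi(t)-\varphi_\infty(t)\to0$ as $t\to+\infty$.

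By the Herglotz representation on $h>1$, the function $U$ is there the Poisson integral of $\varphi$ plus a nonnegative multiple of $h-1$. Define $V$ on $h\ge1$ by replacing $\varphi$ with $\varphi_\infty$ in this representation. Then $V$ has period $1$, and
$$|U-V|\le\delta\ \ (h\ge1),\qquad U-V\to0\ \ (t\to+\infty),\tag{2.10}$$
the convergence being uniform for $1\le h\le h_1$.

The positive harmonic functions $U(\cdot+n)$, $n\in\mathbf N$, are bounded at $i$. By Harnack's theorem a subsequence converges locally uniformly on $h>0$. Its limit extends $V$ to a nonnegative harmonic function on the whole half-plane, which is periodic by analyticity.

From (2.4) and (2.10) we get $B(x)-TV(x+iH)\to0$ as $x\to+\infty$, while (2.9) gives $B(x)\ge-\varepsilon/(1+x^2)$. Since $TV$ is periodic, it follows that $TV(x+iH)\ge0$ for all $x$. Now (2.2) yields $TV\equiv0$ and $F(V)\le\gamma N(V)$. Consequently
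$$F(U)\le F(V)+2\delta\le\gamma(1+\delta)+2\delta\le\gamma+3\delta.\tag{2.11}$$

(iv) We finally show that $\varepsilon\ge3\delta$. As $TV\equiv0$, (2.4) and (2.10) give $|B|\le\kappa\delta$. With $\varepsilon_+:=\max\{\varepsilon,0\}$, (2.9) therefore implies
$$M|A(x)|\le\frac{\varepsilon_++\kappa\delta}{1+x^2}.$$
Since $\sum_{n\in\mathbf Z}(1+(t+n)^2)^{-1}\le1+\pi<5$, we obtain $M\delta\le5\varepsilon_++5\kappa\delta$, that is, $3\delta\le\varepsilon_+$. If $\varepsilon$ were negative, then $\delta=0$ and $B\equiv0$, contradicting (2.9). Hence $\varepsilon\ge3\delta$, and (2.11) gives $v=F(U)-\varepsilon\le\gamma$. ■

**Realization (3).** Call $L$ *admissible* if $X=\mathbf R$, $Y=[0,1]$, and $L$ is a quotient of polynomials in $\mathbf Q[x,y]$ whose denominator has no zero on $X\times Y$. Its *degree* is the larger of the degrees of the two polynomials.

THEOREM 3. *For a real number $a$ the following are equivalent:*

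(a) *$a$ is upper semicomputable;*

(b) *$a=\alpha^*=\beta^*$ for some admissible $L$;*

(c) *$a=\alpha^*=\beta^*$ for some $X$, $Y$, $L$ that are semialgebraic over $\mathbf Q$, in any dimensions.*

*In (b) the degree of $L$ can be kept below an absolute constant. For $a\in[0,1]$, such an $L$ can be computed from a program for $a$.*

*Proof.* Clearly (b) implies (c). Under (c), the relation $\alpha_n<r$ for $n\in\mathbf N$, $r\in\mathbf Q$ is a first-order statement about the real field, hence decidable [15]. So the rationals $r>\alpha^*=\inf_n\alpha_n$ can be enumerated, which gives (a).

Assume (a). Since an integer may be added to $L$, we may suppose $a\in[0,1]$. Fix an integer $R>e^{2\pi}\Gamma_0$. The number
$$\Gamma:=\frac{2e^{-2\pi}R}{1+a}>\Gamma_0$$
is lower semicomputable, and a program for it is obtained from one for $a$. Theorems 1 and 2 provide an admissible $L$ with regularized value $(1+a)/R$. Then $RL-1$ has regularized value $a$. All steps are effective. The number of terms in (2.7) and their degrees are bounded independently of $a$. ■

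COROLLARY 1. *There is an admissible $L$ with the following properties.*

(i) *For every computable nonincreasing sequence of positive rationals $\varepsilon_n\to0$,*
$$\alpha_n-\alpha^*>\varepsilon_n\qquad\text{for all sufficiently large }n.$$

(ii) *No computable sequence of rationals has supremum $\beta^*$.*

*Proof.* Chaitin's number $\Omega\in(0,1)$ is lower semicomputable and Martin-Löf random. By Solovay's characterization of randomness, it lies in only finitely many members of any computable sequence of rational intervals with summable lengths; see [6, Chapter 6]. The number $a:=1-\Omega$ shares the latter property and is upper semicomputable. Choose $L$ with $\alpha^*=a$. Since $a$ is not computable, (ii) holds.

Each $L(x,\cdot)$ is bounded, so the $\alpha_n$ are finite, and by [15] they are computable uniformly in $n$. Let $n_j$ be the least $n$ with $\varepsilon_n\le2^{-j}$. We can compute a rational interval of length $3\cdot2^{-j}$ containing $[\alpha_{n_{j+1}}-2^{-j},\,\alpha_{n_{j+1}}]$. For large $j$ it does not contain $a$. Then, for $n_j\le n<n_{j+1}$,
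$$\alpha_n-a\ge\alpha_{n_{j+1}}-a>2^{-j}\ge\varepsilon_n.$$
As $n_j\to\infty$, (i) follows. ■

COROLLARY 2. *No algorithm distinguishes admissible functions with $\alpha^*=0$ from those with $\alpha^*=1$. This remains true for functions of degree below a suitable absolute constant.*

*Proof.* Given a Turing machine, let $a_n:=0$ if it halts within $n$ steps, and $a_n:=1$ otherwise. Theorem 3 computes an admissible $L$ of bounded degree with $\alpha^*=\lim a_n$. Such an algorithm would thus solve the halting problem. ■

*Remarks.* (i) The substitution $y=1/(1+\eta^2)$ has dense range in $[0,1]$ and changes no $\alpha_n$. Hence Theorem 3 and its corollaries also hold for $X=Y=\mathbf R$ and rational functions without real poles. The substitution $x=(2\xi-1)/(\xi(1-\xi))$ carries them over to $(0,1)\times[0,1]$.

(ii) Known arguments show that the example of Corollary 1 cannot be bounded. Let $X$, $Y$, $L$ be semialgebraic over $\mathbf Q$, with $L$ bounded. The sets $\{x\mid L(x,y)>r\}$, for $y\in Y$ and $r\in\mathbf R$, form a family of finite Vapnik–Chervonenkis dimension [7, Chapter 5]. By [16], every finitely supported probability measure is approximated on all these sets, within $O(\sqrt{\log n/n})$, by one with at most $n$ atoms, and the constant depends only on the family. Integration over $r$ gives
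$$\alpha_n-\alpha^*=O\big(\sqrt{\log n/n}\big),$$
so $\alpha^*$ is computable. For minimax results on games of finite Vapnik–Chervonenkis dimension compare [12].

(iii) If the functions $L(x,\cdot)$ span a space of finite dimension $n$, then $\alpha^*=\alpha_{n+1}$ by Carathéodory's theorem. This covers polynomial $L$, as well as finite $X$ or $Y$. Thus the example can neither be polynomial nor have fewer variables.
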